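# ALGEBRAIC IMPLICATIONS OF HYPERPLANE PLACEMENT ON VC DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To find out what makes a classifier with many parallel hyperplanes expressive, we study it algebraically. A hyperplane separator on $\mathbb R^n$ tests whether $\mathbf w^T\mathbf x+b$ lies in a fixed set $S$ of $s$ numbers. Lau et al. (2024) state that its VC dimension is between $2n+s$ and $2sn+2s-1$. We prove that for every $s\ge5$ and almost every $S$, it is between $3n+1$ and $7n+9$, however large $s$ is. The lower bound holds for all finite $S$ with $s\ge 5$, and the upper bound holds for all algebraically independent $S$, even infinite ones. The most expressive $S$ has VC dimension $(1+o(1))(n+1)\log_2 s$, uniformly in $n$. Between these extremes, the largest possible VC dimension is governed by the number of algebraic relations in $S$.

## 1 INTRODUCTION

To predict how well a classifier generalizes, we need to know which design choices increase its capacity. Lau et al. (2023) classify points by membership in one hyperplane and obtain VC dimension $2n+1$. Lau et al. (2024) extend this to $s$ parallel hyperplanes, and their main theorem gives bounds that are linear in $s$ on both sides. Standard counting reduces the upper bound to $O(n\log s)$ (Goldberg & Jerrum, 1995; Bartlett et al., 1998), but does not say which placements of the hyperplanes attain it. We determine both the smallest and the largest VC dimension over all placements, the first up to a constant factor and the second asymptotically. This gives two conclusions. First, the number of hyperplanes typically does not matter: for almost every placement, the VC dimension is $\Theta(n)$ with absolute constants. The proof replaces $s$ linear tests by one quadratic test in twice as many parameters. Second, any larger order of growth requires algebraic relations among the offsets, and is at most logarithmic in their number.

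## 2 ALGEBRAIC THINKING TO COMPLEMENT GEOMETRIC THINKING

**Classification** Let $n\ge1$, and let $A_n$ be the set of affine functions $h(\mathbf x)=\mathbf w^T\mathbf x+b$ on $\mathbb R^n$. For $S\subseteq\mathbb R$, Lau et al. (2024) define the $S$-membership separators

$$\mathcal H_S=\{\mathbb I_S\circ h: h\in A_n\}\cup\{\mathbb I_{\mathbb R\setminus S}\circ h: h\in A_n\}.\tag{1}$$

Here $S$ is fixed, $\mathbf w$ and $b$ are learned, and labels may be flipped. Their Theorem 2.1 states that a countable $S$ of size $s$ satisfies

$$2n+s\le \mathrm{VCdim}(\mathcal H_S)\le 2sn+2s-1.\tag{2}$$

We write $\log$ for $\log_2$. A set is *algebraically independent* if no nonzero polynomial with rational coefficients vanishes at a tuple of distinct elements of it.

**Typical expressivity** Our main result removes $s$ from both sides of (2).

**Theorem 2.1.** *Let $n\ge1$ and $S\subseteq\mathbb R$.*

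*(a) If $S$ is algebraically independent, finite or infinite, then $\mathrm{VCdim}(\mathcal H_S)\le 7n+9$.*

*(b) If $|S|\ge5$ and $S$ is finite or algebraically independent, then $\mathrm{VCdim}(\mathcal H_S)\ge 3n+1$.*

*In particular, for every finite $s\ge5$, Lebesgue-almost every $S$ of size $s$ satisfies*

$$3n+1\le \mathrm{VCdim}(\mathcal H_S)\le 7n+9\qquad\text{for all } n\ge1.$$

So the best lower bound valid for all sets of size $s\ge5$ is $\Theta(n)$. The same behavior occurs for offsets of finite precision:

**Corollary 2.2.** *There is an absolute constant $C$ with the following property. Let $s\ge5$ and $0<\delta<1$, and let $L\ge Cn(n^2+s)\log(ns)+\log(1/\delta)$ be an integer. If $S$ consists of $s$ independent uniform samples from $\{1,\dots,2^L\}$, then with probability at least $1-\delta$ we have $|S|=s$ and $3n+1\le\mathrm{VCdim}(\mathcal H_S)\le7n+9$.*

**Largest expressivity** Let $U(n,s)=\max_{|S|=s}\mathrm{VCdim}(\mathcal H_S)$. This is the best possible right side of (2).

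**Theorem 2.3.** *For all $n\ge1$ and finite $s\ge2$,*

$$n\lfloor\log 2s\rfloor+1\le U(n,s)<(n+1)\log(4s)+1.\tag{3}$$

*As $s\to\infty$, uniformly in $n$,*

$$(n+1)\big(\log s-O(\log\log s)\big)\le U(n,s)\le(n+1)\big(\log 2s+o(1)\big)+2.\tag{4}$$

Thus $U(n,s)=(1+o(1))(n+1)\log s$. If $s\to\infty$ through powers of two and $\log s=o(n)$, the second term is determined too: $U(n,s)=n\log s+n+o(n)$.

The upper bound in (3) is strictly stronger than that in (2) for every $n\ge1$ and $s\ge2$. It also shows that the lower bound in (2) fails for every finite $S$ with $s\ge(n+1)\log s+3$. Appendix D.2 explains the discrepancy.

**Where expressivity comes from** Define the *defect* of a finite set $S$ as the least number of elements whose removal leaves an algebraically independent set. It equals $|S|$ minus the transcendence degree of $\mathbb Q(S)$, so it counts independent algebraic relations.

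**Theorem 2.4.** *Let $n\ge1$, $5\le s<\infty$ and $0\le\Delta\le s$. The maximum of $\mathrm{VCdim}(\mathcal H_S)$ over sets of size $s$ and defect $\Delta$ is*

$$(n+1)\big(\log(\Delta+2)\pm O(\log\log(\Delta+4))\big),$$

*and it is $\Theta(n\log(\Delta+2))$. All implied constants are absolute.*

Theorem 2.1 and Corollary 2.2 are proved in Appendix B, and Theorems 2.3 and 2.4 in Appendix C.

## 3 CONCLUSION

We found the range of VC dimensions of hyperplane separators with $s$ offsets. The minimum and the typical value are $\Theta(n)$, the maximum is asymptotic to $(n+1)\log s$, and algebraic relations account for the difference. We have not closed the gap between the constants $3$ and $7$. Our results concern exact hyperplanes and make no claim about margins of positive width.

## A BACKGROUND ON DERIVATIONS AND ZERO PATTERNS

**Notation** Put $d=n+1$, $[k]=\{1,\dots,k\}$ and $\tilde{\mathbf x}=(\mathbf x,1)$. We write $h(\mathbf x)=\theta_h^T\tilde{\mathbf x}$, where $\theta_h=(\mathbf w,b)$. The *trace* of $h$ on a finite set $X$ is $\{\mathbf x\in X:h(\mathbf x)\in S\}$. By (1), $X$ is shattered exactly when, for every $P\subseteq X$, at least one of $P$ and $X\setminus P$ is a trace. These definitions also make sense over $\mathbb C$.

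Almost every tuple in $\mathbb R^s$ or $\mathbb C^s$ is algebraically independent, because there are countably many nonzero rational polynomials and each vanishes on a null set.

**Derivations** A *derivation* of $\mathbb C$ is an additive map $\partial:\mathbb C\to\mathbb C$ with $\partial(uv)=u\,\partial v+v\,\partial u$. Linear combinations of derivations are derivations.

Let $T$ be algebraically independent, and extend it to a transcendence basis $T'$ of $\mathbb C$ over $\mathbb Q$. For $z\in T$, the formal partial derivative with respect to $z$ is a derivation of $\mathbb Q(T')$. In characteristic zero, derivations extend to algebraic extensions. We therefore obtain a derivation $\partial_z$ of $\mathbb C$ with $\partial_zz=1$ and $\partial_zz'=0$ for $z'\in T\setminus\{z\}$.

**Zero patterns** We count traces with the following lemma.

**Lemma A.1** (Rónyai et al., 2001). *Let $(f_{\mathbf x})_{\mathbf x\in X}$ be finitely many polynomials over a field. Suppose the points $u_1,\dots,u_N$ give distinct sets $J_i=\{\mathbf x:f_{\mathbf x}(u_i)\ne0\}$. Then the products $g_i=\prod_{\mathbf x\in J_i}f_{\mathbf x}$ are linearly independent.*

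Indeed, $g_i(u_j)\neq0$ exactly when $J_i\subseteq J_j$. After sorting by $|J_i|$, the matrix $(g_i(u_j))$ is triangular with nonzero diagonal.

We also use $\sum_{i\le y}\binom mi\le(em/y)^y$ for real $0<y\le m$, and the following estimate for integers $0<j<N$ (MacWilliams & Sloane, 1977, Chapter 10):

$$\sqrt{\frac{N}{8j(N-j)}}\le\binom Nj\frac{j^j(N-j)^{N-j}}{N^N}\le\sqrt{\frac{N}{2\pi j(N-j)}}.\tag{5}$$

## B PROOF OF THE TYPICAL VC DIMENSION OF $\mathcal H_S$

### B.1 ALGEBRAICALLY INDEPENDENT $S$

We prove Theorem 2.1(a) over $\mathbb C$, which includes the real case. The main step expresses membership in an independent set by one equation whose degree does not depend on the size of the set.

**Lemma B.1.** *Let $T\subseteq\mathbb C$ be algebraically independent and let $Y\subseteq\mathbb C$ be finite. There are $t\in\mathbb C$ and a derivation $\partial$ of $\mathbb C$ such that, for all $y\in Y$,*

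$$y\in T\iff (y-t)\,\partial y=1.$$

*Proof.* Replacing $T$ by $T\cap Y$, we may assume $T\subseteq Y$. For $y\in Y$, consider the following rational function of an indeterminate $\tau$:

$$\rho_y(\tau)=\sum_{z\in T}\frac{\partial_zy}{z-\tau}-\frac1{y-\tau}.$$

If $y\in T$, then $\rho_y$ is identically zero. If $y\notin T$, then $\rho_y$ has a pole at $y$, so it has finitely many zeros. Choose $t\notin Y$ with $\rho_y(t)\ne0$ for all $y\in Y\setminus T$, and set

$$\partial=\sum_{z\in T}\frac{1}{z-t}\,\partial_z.$$

Then $(y-t)\,\partial y-1=(y-t)\rho_y(t)$, which vanishes exactly when $y\in T$. ∎

**Lemma B.2.** *Let $T\subseteq\mathbb C$ be algebraically independent, $X\subseteq\mathbb C^n$ be finite, and $G$ be a finite set of affine functions. There are polynomials $f_{\mathbf x}(\theta,\eta)$ on $\mathbb C^d\times\mathbb C^d$ and vectors $\eta_h\in\mathbb C^d$ such that*

$$h(\mathbf x)\in T\iff f_{\mathbf x}(\theta_h,\eta_h)=0\qquad(\mathbf x\in X,\ h\in G).$$

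*Each $f_{\mathbf x}$ has total degree at most $2$, and degree at most $1$ in $\eta$.*

*Proof.* Apply Lemma B.1 to $Y=\{h(\mathbf x):h\in G,\ \mathbf x\in X\}$, and let $\partial$ act on vectors coordinatewise. Put $\eta_h=\partial\theta_h$ and

$$f_{\mathbf x}(\theta,\eta)=(\theta^T\tilde{\mathbf x}-t)\,(\eta^T\tilde{\mathbf x}+\theta^T\partial\tilde{\mathbf x})-1.$$

By the product rule, the second factor equals $\partial(h(\mathbf x))$ at $(\theta_h,\eta_h)$. ∎

*Proof of Theorem 2.1(a).* Let $m$ be the even number in $\{7d+2,7d+3\}$, and suppose a set $X$ of size $m$ is shattered. At least $\frac12\binom m{m/2}$ subsets of size $m/2$ are traces. Let $G$ contain one affine function for each of them, and apply Lemma B.2 with $T=S$.

The points $(\theta_h,\eta_h)$ give distinct sets $J_i$ in Lemma A.1, each of size $m/2$. The corresponding products are linearly independent polynomials of degree at most $m$ in $2d$ variables. Hence

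$$\binom m{m/2}\le2\binom{m+2d}{2d}.\tag{6}$$

By (5), the left side is at least $2^m/\sqrt{2m}$. For the right side, note that $N^N/(j^j(N-j)^{N-j})$ is the minimum of $p^{-j}(1-p)^{-(N-j)}$ over $0<p<1$. Taking $p=2/9$ gives

$$\binom{m+2d}{2d}\le\sqrt{\frac{m+2d}{4\pi dm}}\left(\frac{81}4\right)^d\left(\frac97\right)^m.$$

Since $d\ge2$, we have $m+2d\le10.5\,d$. So (6) implies

$$\left(\frac{14}9\right)^m\left(\frac4{81}\right)^d\le\sqrt{\frac{2(m+2d)}{\pi d}}\le\sqrt{\frac{21}\pi}<2.6.$$

However, $(14/9)^2>2.41$ and $(14/9)^7\cdot\frac4{81}>1.08$. As $m\ge7d+2$, the left side exceeds $2.41\cdot1.08^2>2.8$, a contradiction. Therefore $\mathrm{VCdim}(\mathcal H_S)\le m-1\le7n+9$. ∎

### B.2 ARBITRARY FINITE $S$

Call a finite set $\Lambda\subseteq\mathbb R\setminus\{0\}$ *universal at $b$* if each of its subsets equals $\{\lambda\in\Lambda:b+\lambda w\in S\}$ for some $w\in\mathbb R$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis.

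**Lemma B.3.** *If $\Lambda$ is universal at some $b$, then $\mathrm{VCdim}(\mathcal H_S)\ge n|\Lambda|+1$.*

*Proof.* Take the origin and the points $\lambda\mathbf e_i$ for $\lambda\in\Lambda$ and $i\in[n]$. With bias $b$, we can choose each weight $w_i$ separately. This gives every labeling in which the origin has label $\mathbb I_S(b)$. Flipping gives the others. ∎

*Proof of Theorem 2.1(b).* Let $S$ be finite. Translating $S$ does not change $\mathcal H_S$, so assume that its second smallest element is $0$. Then $S=\{-a,0\}\cup S_+$, where $a>0$ and $S_+$ consists of at least three positive numbers. Take $p<r<q$ in $S_+$ with $p=\min S_+$ and $q=\max S_+$.

There are $\beta<\gamma$ in $S_+$ such that

$$a^2\notin\{\beta\gamma,\ p\beta,\ q\gamma\}.\tag{7}$$

Indeed, the choices $(p,r)$, $(p,q)$ and $(r,q)$ give the sets $\{p^2,pr,rq\}$, $\{p^2,pq,q^2\}$ and $\{pr,rq,q^2\}$. Since $p^2<pr<pq<rq<q^2$, no number lies in all three.

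Pick $\zeta\in S_+\setminus\{\beta,\gamma\}$. Table 1 shows that $\Lambda=\{-1/a,1/\beta,1/\gamma\}$ is universal at $0$. Each label follows from (7), from $S_+\subseteq[p,q]$, and from the fact that $-a$ is the only negative element of $S$. Lemma B.3 now gives $3n+1$.

Table 1: Values and labels of the three points of $\Lambda$.

| $w$ | $-w/a$ | $w/\beta$ | $w/\gamma$ | Labels |
|---|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ | 111 |
| $-a\beta$ | $\beta$ | $-a$ | $-a\beta/\gamma$ | 110 |
| $-a\gamma$ | $\gamma$ | $-a\gamma/\beta$ | $-a$ | 101 |
| $\beta\gamma$ | $-\beta\gamma/a$ | $\gamma$ | $\beta$ | 011 |
| $-a\zeta$ | $\zeta$ | $-a\zeta/\beta$ | $-a\zeta/\gamma$ | 100 |
| $p\beta$ | $-p\beta/a$ | $p$ | $p\beta/\gamma$ | 010 |
| $q\gamma$ | $-q\gamma/a$ | $q\gamma/\beta$ | $q$ | 001 |
| large integer | $<-a$ | $>q$ | $>q$ | 000 |

If $S$ is infinite and algebraically independent, apply this construction to a five-element subset $S_0$. All values $h(\mathbf x)$ that occur lie in $\mathbb Q(S_0)$. Since $S\cap\mathbb Q(S_0)=S_0$, the traces for $S$ and $S_0$ agree. ∎

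### B.3 $S$ IS A SET OF RANDOM INTEGERS

To prove Corollary 2.2, we put all exceptional sets on a hypersurface of bounded degree. We use three facts about an irreducible complex affine variety $W$ (Heintz, 1983):

1. For a nonconstant polynomial $g$, the degrees of the irreducible components of $W\cap\{g=0\}$ sum to at most $\deg W\cdot\deg g$.
2. The Zariski closure of a linear image of $W$ has degree at most $\deg W$.
3. $W$ is the common zero set of polynomials of degree at most $\deg W$.

Put $m=7n+10$ and $N=mn+s$. Call $u=(\mathbf x_1,\dots,\mathbf x_m,z_1,\dots,z_s)\in\mathbb C^N$ *bad* if every subset of $[m]$, or its complement, equals $\{j:h(\mathbf x_j)\in\{z_1,\dots,z_s\}\}$ for some complex affine $h$. By Appendix B.1, the tuple $z$ of a bad point is never algebraically independent.

Consider the $ms\times(d+1)$ matrix with rows $(\mathbf x_j,1,z_i)$. Each row encodes the linear equation $h(\mathbf x_j)=z_i$. A set of rows is precisely the set satisfied by some $h$ if and only if its equations are consistent and imply no other row. This is because a complex affine space is not a finite union of proper affine subspaces. Both conditions depend only on ranks of submatrices. Badness therefore depends only on which square minors vanish. There are at most $Q=(ms+1)^{d+1}$ minors, each of degree at most $d+1$ in $u$.

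Let $\mathcal W_0=\{\mathbb C^N\}$. Let $\mathcal W_{i+1}$ consist of the irreducible components of all sets $W\cap\{g=0\}$, where $W\in\mathcal W_i$ and $g$ is a minor that is not identically zero on $W$. Dimensions decrease, so the process stops after at most $N$ steps. By fact 1, the degrees of all these varieties sum to at most $D=(1+Q(d+1))^N$.

Given a bad $u$, descend through these varieties, always choosing a minor that vanishes at $u$ and a component containing $u$. We end at some $W\ni u$ on which every minor that vanishes at $u$ vanishes identically. On a dense Zariski-open subset $W^\circ$ of $W$, the minors have the same zero pattern as at $u$. So every point of $W^\circ$ is bad.

The projection of $W^\circ$ to the $z$-coordinates is constructible by Chevalley's theorem. If it were Zariski dense, it would contain a nonempty Zariski-open set, and hence an algebraically independent tuple. So it is not dense. By facts 2 and 3, the projection of $W$ lies in the zero set of a nonzero polynomial of degree at most $\deg W$.

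Let $F(z)$ be the product of these polynomials, one for each such $W$, and of $\prod_{i<j}(z_i-z_j)$. Then $F\neq0$ and

$$\deg F\le D+s^2=2^{O(n(n^2+s)\log(ns))}.$$

If $z$ is real and $F(z)\ne0$, then $S=\{z_1,\dots,z_s\}$ has $s$ elements and $\mathrm{VCdim}(\mathcal H_S)\le7n+9$. By the Schwartz–Zippel lemma, a uniform $z\in[2^L]^s$ has $F(z)=0$ with probability at most $2^{-L}\deg F\le\delta$. Theorem 2.1(b) supplies the lower bound. ∎

## C PROOF OF THE LARGEST VC DIMENSION OF $\mathcal H_S$

### C.1 UPPER BOUNDS

The *rank* $\operatorname{rk}X$ is the dimension of the span of $\{\tilde{\mathbf x}:\mathbf x\in X\}$, so it is at most $d$. A *basis* of $X$ is a maximal affinely independent subset. The values of an affine function on a basis determine its values on $X$.

*Upper bound in (3).* Let $X$ be a nonempty shattered set of rank $r$. Choose a basis $B_1$ of $X$ and a basis $B_2$ of $X\setminus B_1$, and put $Y=X\setminus(B_1\cup B_2)$. We claim that

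$$|X|<r\log(4s)+1.\tag{8}$$

This is clear if $Y$ is empty. Otherwise, for every $P\subseteq Y$, either $B_1\cup P$ or $B_2\cup(Y\setminus P)$ is a trace on $X$. A function with $h(B_i)\subseteq S$ is determined on $Y$ by one of at most $s^r$ assignments $B_i\to S$. The $s\ge2$ constant assignments all give the same trace. Hence $2^{|Y|}<2s^r$, and (8) follows from $|X|\le|Y|+2r$. ∎

*Upper bound in (4).* The previous proof fixes the labels of two bases. We save one of them by choosing most of a basis at random. Let $s$ be large, and put $\kappa=\log2s$ and $\varepsilon=\kappa^{-1/4}$.

Given a shattered $X$, choose $Z\subseteq X$ to maximize $|Z|-\kappa\operatorname{rk}Z$. Put $m=|Z|$ and $r=\operatorname{rk}Z$. Then $|X|-\kappa d\le m-\kappa r$, so it suffices to show that $m\le(\kappa+o(1))r+2$. We may assume $r\ge1$. Maximality and (8) give $\kappa r\le m\le(\kappa+2)r$.

A *flat* is the intersection of $Z$ with the affine hull of a possibly empty subset of $Z$. There are at most $\sum_{i\le r}\binom mi\le(e(\kappa+2))^r$ flats. Put $\ell=\lceil(1-\varepsilon)r\rceil$. By maximality, every flat $F$ of rank less than $\ell$ satisfies

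$$|Z\setminus F|\ge\kappa(r-\operatorname{rk}F)\ge\kappa\varepsilon r.$$

Call $P\subseteq Z$ *balanced* if $|P\setminus F|/|Z\setminus F|$ is within $\varepsilon$ of $1/2$ for every such $F$. By Hoeffding's inequality, a uniformly random $P$ is unbalanced with probability at most

$$2\,(e(\kappa+2))^r\exp(-2\varepsilon^3\kappa r).$$

Since $\varepsilon^3\kappa=\kappa^{1/4}$, this is at most $1/2$ for large $s$, uniformly in $r\ge 1$. Complements of balanced sets are balanced, and $Z$ is shattered. So at least $2^{m-2}$ balanced sets are traces on $Z$.

Choose $\ell$ points of $Z$ in sequence, each uniformly among the points outside the flat spanned by its predecessors. A given balanced set contains all of them with probability at least $(\frac12-\varepsilon)^r$. Hence some affinely independent set $I$ of size $\ell$ is contained in at least $2^{m-2}(\frac12-\varepsilon)^r$ traces.

Let $P\supseteq I$ be the trace of $h$. Extend $I$ to a basis $B$ of $P$, which takes at most $\varepsilon r$ further points. Since $P$ lies in the affine hull of $B$, it is determined by $B$ and $h|_B\in S^B$. Therefore

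$$2^{m-2}\left(\tfrac12-\varepsilon\right)^r\le s^r\sum_{i\le\varepsilon r}\binom mi\le s^r\left(\frac{e(\kappa+2)}\varepsilon\right)^{\varepsilon r}.$$

Taking logarithms gives $m\le2+r\big(\kappa+O(\kappa^{-1/4}\log\kappa)\big)$. ∎

### C.2 LOWER BOUNDS

*Lower bound in (3).* Let $k=\lfloor\log2s\rfloor$. There is a cyclic binary sequence of length $2^k$ in which every word of length $k$ occurs once (de Bruijn, 1946). It has $2^{k-1}\le s$ ones. Write one period as $c_0,\dots,c_{2^k-1}$, starting at the all-zero word, and set $c_i=0$ for $i\ge2^k$. Every word of length $k$ still occurs as $c_t\dots c_{t+k-1}$ for some $t\ge0$.

Let $S=\{2^i:c_i=1\}$, padded with negative integers to size $s$. The weights $w=2^t$ show that $\{2^0,\dots,2^{k-1}\}$ is universal at $0$. Lemma B.3 gives $nk+1$. ∎

*Lower bound in (4).* Here the bias must also contribute about $\log s$ points. Let $k$ be large, and put

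$$M=k^42^k,\qquad K=(2k+1)M,\qquad N=3kK.$$

Let $S$ be a uniformly random subset of $[N]$. We show that each of the following properties holds with probability tending to $1$.

**(i)** *The set $[k]$ is universal at every $b\in[N-kM]$, with weights in $[M]$.*

Fix $b$ and a subset of $[k]$. Each of the $M$ progressions $b+w[k]$, $w\in[M]$, meets at most $k^2$ of them, counting itself. So we can choose $M/k^2=k^22^k$ that are pairwise disjoint. None of these realizes the given subset with probability at most $(1-2^{-k})^{k^22^k}\le e^{-k^2}$. The union bound gives a total failure probability of at most $N2^ke^{-k^2}=o(1)$.

**(ii)** *Every subset of $[2k]$ equals $\{j\in[2k]:b+jw\in S\}$ for some $b\in[N-kM]$ and $w\in[M]$.*

Fix the subset and an index $0\le i<3k$. Let $\xi$ count the pairs $(b,w)\in(iK+[M])\times[M]$ that realize it. These pairs have $b\le N-kM$, and $\xi$ depends only on $S\cap(iK+[K])$. Each pair succeeds with probability $p=4^{-k}$, so $\mathbb E\xi=M^2p=k^8$.

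A progression $b+w[2k]$ meets at most $(2k)^2M$ of these $M^2$ progressions. It shares two or more points with at most $(2k)^4$ of them, counting itself, because two terms and their positions determine a progression. The covariance of two success indicators is $0$ for disjoint progressions, at most $p^2$ if they share one point, and at most $p$ otherwise. Chebyshev's inequality gives

$$\mathbb P(\xi=0)\le\frac{M^2(4k^2Mp^2+16k^4p)}{M^4p^2}=\frac{4k^2}M+\frac{16}{k^4}\le\frac12.$$

The $3k$ values of $i$ give independent trials. So (ii) fails with probability at most $2^{2k}2^{-3k}=o(1)$.

Fix an $S$ with both properties. Take the points $j\mathbf e_1$ for $j\in[2k]$, and $j\mathbf e_i$ for $j\in[k]$ and $2\le i\le n$. Given a labeling, choose $b$ and $w_1$ by (ii), and then $w_2,\dots,w_n$ by (i). This shatters $(n+1)k$ points.

Only positive integer values $h(\mathbf x)$ occur, so we may pad $S$ with negative integers to any size $s\ge N$. Since $N=O(k^62^k)$, we can take $k\ge\log s-6\log\log s-O(1)$. ∎

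### C.3 $S$ HAS A GIVEN DEFECT

We prove Theorem 2.4. Write $S=T\cup R$, where $T$ is algebraically independent and $|R|=\Delta$. A shattered set $X$ of size $m$ has at least $2^{m-1}$ traces. Choose one affine function for each, and apply Lemma B.2 to $T$. The polynomial

$$f_{\mathbf x}(\theta,\eta)\prod_{z\in R}(\theta^T\tilde{\mathbf x}-z)$$

vanishes at $(\theta_h,\eta_h)$ exactly when $h(\mathbf x)\in S$. It has degree at most $\Delta+2$ in $\theta$ and at most $1$ in $\eta$. With $\mu=m/d$, Lemma A.1 gives

$$2^{m-1}\le\binom{(\Delta+2)m+d}d\binom{m+d}d\le\big(e^2(\Delta+2)(\mu+1)^2\big)^d.$$

Thus $2^\mu\le2e^2(\Delta+2)(\mu+1)^2$, and so $\mu\le\log(\Delta+2)+2\log\log(\Delta+4)+O(1)$.

For the lower bound with $\Delta$ large, take the integer set of size $\Delta$ from the second construction in Appendix C.2. Add $s-\Delta$ algebraically independent reals. The resulting set has defect $\Delta$. The construction uses only integer values $h(\mathbf x)$, so it still shatters $(n+1)(\log\Delta-O(\log\log\Delta))$ points. For bounded $\Delta$, Theorem 2.1(b) suffices. ∎

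## D ALGEBRAIC INTERPRETATION

### D.1 RELATED WORKS

Membership in a set of size $s$ is a polynomial equation of degree $s$. General bounds for such classifiers (Goldberg & Jerrum, 1995; Bartlett et al., 1998; Pardo & Sebastián, 2025) depend on the degree or the number of pieces. The order $O(n\log s)$ follows from these methods, and we do not claim it as new. Theorem 2.3 adds matching lower bounds and the second-order term, while Theorem 2.1 shows that for almost every $S$ the factor $\log s$ can be removed.

The closest antecedents of Theorem 2.1(a) are in model theory. Expanding the real field by a dense algebraically independent set preserves the property that every definable family has finite VC dimension (Berenstein & Vassiliev, 2016; Dolich et al., 2016). For such sets, this gives finiteness for each fixed $n$. We know of no earlier bound that is linear in $n$.

The idea of describing an independent set by a first-order differential equation comes from Rosenlicht (1974), who studied equations such as $y'=y/(1+y)$ whose distinct nonconstant solutions are algebraically independent. Lemma B.1 is an elementary substitute, in which the derivation is fitted to a finite set of values. The counting that follows it is the method of Rónyai et al. (2001).

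Our lower bounds use two familiar devices. One is writing all labelings into a single set, as in Onshuus & Quiroz (2015, Appendix A.2). The other is repeating a low-dimensional construction in separate coordinates, as in Sabato & Tishby (2011).

### D.2 FIXED AND LEARNED OFFSETS

The argument for $2n+s$ in Lau et al. (2024) adds one sample point and one hyperplane at a time, and positions the new hyperplane according to the label of the new point. In the class (1), however, $\mathbf w$ and $b$ already determine the positions of all $s$ hyperplanes, so this step is unavailable.

If $S$ is instead chosen anew for each labeling, one obtains a larger class with additional parameters. It shatters any $2s+1$ points, by giving each point of the minority label its own hyperplane. That class is related to multi-threshold perceptrons (Ngom et al., 2003; Anthony, 2004). Our theorems concern the class $\mathcal H_S$ for which (2) is stated.
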